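# The Inexact Proximal Gradient Method with a Relative Stopping Criterion Has Deterministic Matrix–Vector Complexity Exponent 7/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Bregman proximal gradient method (iBPGM) of Yang and Toh converges at the rate $\mathcal O(1/k)$ under either an absolute or a relative stopping criterion. We determine what it costs to meet these criteria when minimizing $f(x)+h(Bx)$, with $f$ smooth convex and $h$ Lipschitz convex. Cost is the worst-case number of products with $B$ and $B^\top$, in unrestricted dimension, for the best deterministic subsolver with unlimited memory.

For the quadratic kernel, reaching accuracy $\varepsilon$ under the relative criterion costs $\varepsilon^{-7/4}$ products, up to a squared logarithm. Under the absolute criterion with zero residual and tolerances of order $k^{-p}$, $p>1$, the cost of $N$ iterations is $N^{\min\{(1+3p)/4,\,1+p/2\}}$, again up to a squared logarithm. A constant absolute tolerance tuned to $\varepsilon$ needs only $\mathcal O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ products. The upper bounds come from a new subsolver that applies dry friction to the dual variable.

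For the entropy kernel we give a class of problems on the $n$-dimensional simplex where the separation is exponential. Constant accuracy costs $\mathcal O(\log n)$ products under the absolute criterion and $\Omega(n^{1/3})$ under the relative one.

## 1 Introduction

We study the total work needed to solve
$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+P(x),\qquad P(x):=h(Bx), \tag{1.1}
$$
by an inexact proximal gradient method. Here $f$ is convex with an $L$-Lipschitz gradient, $h$ is convex and $M$-Lipschitz, and $B$ is a matrix. Total variation and overlapping group penalties have this form. Even when $h$ is simple, the proximal mapping of $P$ usually requires an inner iteration, whose work is measured by its products with $B$ and $B^\top$.

Yang and Toh [20] proposed the iBPGM as a framework for deciding when to stop the inner iteration. Given a kernel $\phi$ with Bregman distance $\mathcal D_\phi$ and a parameter $\lambda\ge L$, it looks for points $x^{k+1},\tilde x^{k+1}$ and errors $\Delta^k,\delta_k$ with
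$$
\Delta^k\in\partial_{\delta_k}P(\tilde x^{k+1})+\nabla f(x^k)+\lambda\big(\nabla\phi(x^{k+1})-\nabla\phi(x^k)\big). \tag{1.2}
$$
Writing $E_k:=\lambda^{-1}\delta_k+\mathcal D_\phi(\tilde x^{k+1},x^{k+1})$, it imposes one of two criteria:
$$
\begin{aligned}
&\textbf{(AbSC)}\qquad \|\Delta^k\|+E_k\le\tau_k,\\
&\textbf{(ReSC)}\qquad \Delta^k=0\ \text{ and }\ E_k\le\sigma\,\mathcal D_\phi(\tilde x^{k+1},x^k).
\end{aligned}
$$
The averaged iterate converges at the rate $\mathcal O(1/k)$ under summability conditions for (AbSC), and for $\sigma<1-L/\lambda$ under (ReSC). The relative criterion is attractive because it has a single parameter. In the optimal transport experiments of [20], the two criteria needed similar numbers of inner iterations after tuning.

Problem (1.1) is the first example in [20, Section 3.1]. It is shown there that a dual subsolver meets the criteria after finitely many steps, but the number of steps is not estimated. For the quadratic kernel and $\|B\|\le1$, one subproblem can be solved to tolerance $\tau$ with about $M/(\lambda\sqrt\tau)$ products. The usual way to bound the total is to add such estimates [10, 19]. However, consecutive subproblems are closely related, and a subsolver may reuse everything it has learned. We ask how much can be saved in this way, and whether the two criteria remain comparable when each is given its best subsolver.

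### 1.1 Contributions

The table lists orders of the number of products for the quadratic kernel with $\Delta^k=0$, ignoring squared logarithms. The last three entries of the last column are both upper and lower bounds.

| Criterion | Task | Sum of separate solves | Best deterministic subsolver |
|---|---|---|---|
| (AbSC), constant $\tau_k\asymp\varepsilon$ | accuracy $\varepsilon$ | $\varepsilon^{-3/2}$ | at most $\varepsilon^{-1}$ |
| (AbSC), $\tau_k\asymp k^{-p}$, $1<p\le3$ | $N$ iterations | $N^{1+p/2}$ | $N^{(1+3p)/4}$ |
| (AbSC), $\tau_k\asymp k^{-p}$, $p\ge3$ | $N$ iterations | $N^{1+p/2}$ | $N^{1+p/2}$ |
| (ReSC) | accuracy $\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-7/4}$ |

1. For the quadratic kernel and $0<\sigma<1-L/\lambda$, we determine the cost of (ReSC) up to a squared logarithm (Theorems 3.2 and 4.1). If $R$ bounds the initial distance to a solution, $\sigma\le1/2$ and $\varepsilon$ is small, the cost has order
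$$
\frac{MR}{\varepsilon}\Big(\frac{\lambda R^2}{\sigma\varepsilon}\Big)^{3/4}.
$$
The lower bound holds in sufficiently large dimension for every deterministic subsolver, including those that use warm starts or recycle subspaces.

2. For the quadratic kernel, we determine the exponent of (AbSC) with $\Delta^k=0$ for every summable polynomial schedule (Corollary 3.1 and Theorem 4.2). Memory improves on the sum of separate solves exactly when $p<3$. One explicit subsolver gives all the upper bounds in the table.

3. For the entropy kernel with $\lambda=1$, we exhibit a class on which (ReSC) is exponentially more expensive than (AbSC), for every fixed $\sigma\in(0,1)$ and every deterministic subsolver (Theorem 5.1).

### 1.2 Related works

Rates under absolute errors were obtained by Schmidt, Le Roux and Bach [16]. Relative criteria with Bregman distances go back to Solodov and Svaiter [17]. The closest studies of total work are those of Villa et al. [19] and Machart et al. [10], which combine an outer error bound with a convergence rate for each inner solve. Recently Li and Wang [9] obtained $\mathcal O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ inner iterations for an accelerated method, under a quadratic growth condition that makes the inner loop linearly convergent. These works give upper bounds, and we assume no growth condition.

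Other methods avoid testing the subproblems. Some run a fixed number of warm-started inner steps [3, 6]. Accelerated gradient sliding [8] solves (1.1) with $\mathcal O(1/\varepsilon)$ products, an order that cannot be improved for bilinear saddle-point problems [12, 14]. Those lower bounds apply to all methods, so they do not detect the additional cost of a stopping criterion.

Our proofs borrow several known tools. The subsolver combines dual smoothing [13], the proximal method of multipliers [15], and a stepsize bisection similar to that of [11]. Dry friction has been used in inertial primal methods by Adly and Attouch [1]. Our potential function is modeled on one for gradient descent in [18]. The lower bounds use resisting rotations [4, 12, 14] and a smoothed maximum of affine functions [7]. Section 5 exploits the fact, studied by Chen, Li and So [5], that Bregman steps can be tiny far from a solution.

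### 1.3 Organization

Section 2 describes the cost model and collects supporting lemmas. Section 3 presents the subsolver and the upper bounds, and Section 4 proves the matching lower bounds. Section 5 treats the entropy kernel, and Section 6 concludes.

## 2 Notation and preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. We write $h^*$ for the conjugate of $h$ and $e_i$ for the $i$th unit vector. The relation $g\in\partial_\delta P(x)$ means that $P(y)\ge P(x)+\langle g,y-x\rangle-\delta$ for all $y$. The Bregman distance is $\mathcal D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. A point $x$ is an $\varepsilon$-solution if $F(x)-F^*\le\varepsilon$, where $F^*$ is the optimal value.

Throughout, $\tilde x^0:=x^0$ and $\Delta^k=0$. The latter is required by (ReSC), and it also holds in the examples and experiments of [20]. Sections 3 and 4 use the following assumption, with $L,M,R>0$.

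**Assumption A.**

- **A1.** The kernel is $\phi=\frac12\|\cdot\|^2$, and $\lambda\ge L$.
- **A2.** The function $f$ is convex with an $L$-Lipschitz gradient, $h$ is convex and $M$-Lipschitz, and $\|B\|\le1$.
- **A3.** Problem (1.1) has a solution $x^*$ with $\|x^0-x^*\|\le R$.

**Definition 2.1 (Subsolver).** A subsolver is a deterministic procedure with unlimited memory and computing power. It knows $h$, the dimensions and all numerical parameters, including the target $\varepsilon$ or $N$. At iteration $k$ it receives $f(x^k)$ and $\nabla f(x^k)$. It may then request *products* $Bx$ or $B^\top v$ for vectors of its choice. Finally, it either stops the run or returns a pair $(x^{k+1},\tilde x^{k+1})$ that satisfies (1.2) and the criterion in force. It must do so on every instance of the class considered.

We study two quantities. Each is an infimum over subsolvers of a supremum over the instances, of any dimension, that satisfy Assumption A with $x^0=0$. A task that is never completed has infinite cost.

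- $\mathcal C_{\rm Re}(\varepsilon)$ counts the products used under (ReSC) until some $\tilde x^k$ is an $\varepsilon$-solution.
- $\mathcal C_{\rm Ab}(N)$ counts the products used to complete $N$ iterations under (AbSC) with $\tau_k=\Upsilon(k+1)^{-p}$, where $\Upsilon>0$.

We also put
$$
\alpha(p):=\min\{(1+3p)/4,\ 1+p/2\}.
$$

The first supporting lemma is quoted from [20]. The other four are standard or elementary, and are proved in Appendix A.

**Lemma 2.1 ([20, Lemmas 2.4 and 3.1]).** *Under Assumption A, or in the setting of Section 5 with $L=0$, relation (1.2) with $\Delta^k=0$ implies that, for all $x\in\operatorname{dom}P\cap\operatorname{dom}\phi$,*
$$
F(\tilde x^{k+1})-F(x)\le\lambda\mathcal D_\phi(x,x^k)-\lambda\mathcal D_\phi(x,x^{k+1})-(\lambda-L)\mathcal D_\phi(\tilde x^{k+1},x^k)+\lambda E_k. \tag{2.1}
$$

**Lemma 2.2.** *Let $h$ be convex and $M$-Lipschitz, and let $Bx-y\in\partial h^*(v)$. Then $\|v\|\le M$ and*
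$$
h(Bx)+h^*(v)-\langle v,Bx\rangle\le2M\|y\|.
$$
*Consequently $B^\top v$ is a $2M\|y\|$-subgradient of $h(B\,\cdot)$ at $x$.*

**Lemma 2.3.** *Let $q$ be convex with a $\beta$-Lipschitz gradient, let $H$ be proper, closed and convex, and let $q+H$ be $\mu$-strongly convex. Given $\omega>0$ and a point within distance $D$ of the minimizer, one can compute $v$ and $r\in\partial(q+H)(v)$ with $\|r\|\le\omega$ using*
$$
\mathcal O\big((1+\sqrt{\beta/\mu})\log(2+\beta D/\omega)\big)
$$
*evaluations of $\nabla q$ and proximal steps for $H$.*

For an integer $T\ge1$ and $z=(z_0,\dots,z_T)$, define
$$
A_Tz:=\big(z_1-z_0/\sqrt T,\ z_2-z_1,\ \dots,\ z_T-z_{T-1}\big),\qquad a_T:=\big(1,\,T^{-1/2},\dots,T^{-1/2}\big).
$$
We call $z_0$ the *head* of $z$.

**Lemma 2.4.** *We have $\|A_T\|\le2$, $\ker A_T=\mathbb Ra_T$, $\|a_T\|^2=2$ and $\operatorname{dist}(z,\ker A_T)\le T\|A_Tz\|$. If $z_T=0$, then $|z_0|\le T\|A_Tz\|$.*

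The hard instances will have the form
$$
f(x)=f_0(x)+\bar f(U^\top x),\qquad B=V\bar BU^\top, \tag{2.2}
$$
where $f_0$, $\bar f$ and $\bar B\in\mathbb R^{n_2\times n_1}$ are fixed, and $U\in\mathbb R^{n\times n_1}$ and $V\in\mathbb R^{n\times n_2}$ have orthonormal columns. The *coordinates* of a primal vector $x$ are the entries of $U^\top x$. Those of a dual vector $v$ are the entries of $V^\top v$. A coordinate is *open* once it has been nonzero in one of the reduced answers $\nabla\bar f(U^\top x^k)$, $\bar BU^\top x$ or $\bar B^\top V^\top v$ arising in the run.

**Lemma 2.5 (Resisting rotations).** *Fix a subsolver, $h$, $x^0$, positive integers $Q,N$, and $n\ge2(n_1+n_2+Q+2N+2)$. There are $U$ and $V$ with the following properties.*

*(i) Until the $Q$th product is requested or $N$ iterations are complete, each vector submitted or returned by the subsolver vanishes in all coordinates that are not open at that moment.*

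*(ii) The columns of $U$ are orthogonal to $x^0$ and $e_1$, and their entries have absolute value at most $\sqrt{2/n}$.*

We apply this lemma when $\bar B$ is block diagonal with blocks proportional to $A_T$, and $\bar f$ depends on a block only through its head. Order the primal and dual coordinates of a block as $z_0,v_1,z_1,\dots,v_T,z_T$. A product can open only neighbors of open coordinates in this list. Hence
$$
\text{only a gradient can open } z_0,\text{ and opening } z_l \text{ takes at least } 2l \text{ further products.} \tag{2.3}
$$

## 3 A subsolver with dry friction

Fix a tolerance $\tau>0$ and a horizon $N\ge1$, and set
$$
\delta:=\lambda\tau,\qquad\kappa:=\frac{\delta}{8M},\qquad\nu:=\frac\kappa M,\qquad\omega:=\frac{\kappa}{4N^2},\qquad\Gamma_{\min}:=\frac{M\omega}{\kappa^2}.
$$
Let $G(x):=x-\lambda^{-1}\nabla f(x)$, which is nonexpansive, and let $H:=h^*+\frac\nu2\|\cdot\|^2$. A regularized dual of the $k$th subproblem is to minimize
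$$
\Psi_k(v):=\frac\lambda2\big\|G(x^k)-\lambda^{-1}B^\top v\big\|^2+H(v).
$$

A warm start is hard to analyze because the error accepted in one subproblem changes all later ones. We therefore choose the direction of the error, by approximately minimizing
$$
\Psi_k(v)+\kappa\|v-v^k\|.
$$
The last term is a dry friction. It perturbs the optimality condition by at most $\kappa$, which the criterion allows. It also makes the problem cheap when $v$ moves little, and it preserves the monotonicity that limits the total movement of $v$.

We realize the friction by a quadratic term with an adaptive weight. A *trial at $\Gamma>0$* applies Lemma 2.3, started at $v^k$, to $\Psi_k+\frac1{2\Gamma}\|\cdot-v^k\|^2$. It produces $v_\Gamma$ and
$$
r_\Gamma\in\partial\Psi_k(v_\Gamma)+\Gamma^{-1}(v_\Gamma-v^k),\qquad\|r_\Gamma\|\le\omega.
$$
The trial *passes* if $\|v_\Gamma-v^k\|\le\kappa\Gamma$. It needs only products and proximal steps for $h^*$.

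> **Algorithm 1. The iBPGM with a dry-friction subsolver**
>
> **Input:** $x^0$, $\lambda$, $M$, $\tau$, $N$. Set $v^0=0$. For $k=0,\dots,N-1$:
>
> **Step 1.** Run trials at $\Gamma_{\min},2\Gamma_{\min},4\Gamma_{\min},\dots$ until one passes. If the first one passes, set $\Gamma_k=\Gamma_{\min}$ and go to Step 3.
>
> **Step 2.** Let $\Gamma_-<\Gamma_+$ be the last two values tried. Bisect this interval, keeping a failed trial at $\Gamma_-$ and a passed trial at $\Gamma_+$, until $\Gamma_-\ge(1-\omega/\kappa)\Gamma_+$. Set $\Gamma_k=\Gamma_+$.
>
> **Step 3.** Set $v^{k+1}=v_{\Gamma_k}$ and $\tilde x^{k+1}=x^{k+1}=G(x^k)-\lambda^{-1}B^\top v^{k+1}$.

### 3.1 Analysis of the subsolver

Write
$$
u^{k+1}:=\frac{v^{k+1}-v^k}{\Gamma_k},\qquad r^{k+1}:=r_{\Gamma_k},\qquad d^{k+1}:=x^{k+1}-x^k,\qquad\Lambda:=\log\Big(2+N+\frac{M}{\lambda\sqrt\tau}\Big).
$$
All trial outputs lie in $\operatorname{dom}h^*$ and so have norm at most $M$. By construction, for $1\le k\le N$,
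$$
Bx^k-u^k+r^k\in\partial H(v^k),\qquad\|u^k\|\le\kappa,\qquad\|r^k\|\le\omega. \tag{3.1}
$$

**Lemma 3.1.** *Suppose that Assumption A holds. Iteration $k$ uses $\mathcal O(\Lambda^2(1+\sqrt{\Gamma_k/\lambda}))$ products. Moreover, either $\Gamma_k=\Gamma_{\min}$ or $\|u^{k+1}\|\ge\kappa-3\omega$.*

*Proof.* Every trial with $\Gamma\ge2M/\kappa=8N^2\Gamma_{\min}$ passes, and $\kappa/\omega=4N^2$. Thus there are $\mathcal O(\Lambda)$ trials, all with $\Gamma_{\min}\le\Gamma\le2\Gamma_k$. Lemma 2.3 applies with $\beta=\lambda^{-1}+\Gamma^{-1}$, $\mu=\Gamma^{-1}$ and $D=2M$. Since
$$
\frac{\beta M}{\omega}\le\frac{32N^2M^2}{\lambda^2\tau}+16N^4,
$$
the first claim follows.

Let $v_\Gamma^*$ be the exact minimizer in the trial at $\Gamma$. Strong convexity gives $\|v_\Gamma-v_\Gamma^*\|\le\Gamma\omega$. Adding the minimality inequalities for two values of $\Gamma$ shows that $\|v^*_\Gamma-v^k\|$ is nondecreasing in $\Gamma$. At the end of Step 2, therefore,
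$$
\|v_{\Gamma_+}-v^k\|\ge\|v_{\Gamma_-}-v^k\|-2\Gamma_+\omega\ge\kappa\Gamma_--2\Gamma_+\omega\ge(\kappa-3\omega)\Gamma_+ .\qquad\square
$$

The next lemma is the reason for using dry friction. Up to a negligible error, any movement of the dual variable shortens the primal step.

**Lemma 3.2.** *Suppose that Assumption A holds. For $1\le k<N$,*
$$
\frac\lambda2\|d^{k+1}\|^2+\nu\|v^{k+1}-v^k\|^2\le\frac\lambda2\|d^k\|^2+\frac{\delta}{3N^2}. \tag{3.2}
$$

*Proof.* Put $z:=v^{k+1}-v^k$. Since $d^{k+1}+\lambda^{-1}B^\top z=G(x^k)-G(x^{k-1})$, nonexpansiveness gives
$$
\frac\lambda2\|d^{k+1}\|^2+\langle z,Bd^{k+1}\rangle\le\frac\lambda2\|d^k\|^2.
$$
By (3.1), the $\nu$-strong monotonicity of $\partial H$, and $\|z\|\le2M$,
$$
\langle z,Bd^{k+1}\rangle\ge\nu\|z\|^2+\langle z,u^{k+1}-u^k\rangle-4M\omega.
$$
Since $u^{k+1}=z/\Gamma_k$, we have $\langle z,u^{k+1}-u^k\rangle\ge\|z\|(\|u^{k+1}\|-\kappa)$. If $\Gamma_k=\Gamma_{\min}$, this is at least $-\Gamma_{\min}\kappa^2=-M\omega$. Otherwise it is at least $-6M\omega$ by Lemma 3.1. The total error is at most $10M\omega\le\delta/(3N^2)$. $\square$

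**Theorem 3.1 (Cost of $N$ iterations).** *Suppose that Assumption A holds. Then Algorithm 1 has the following properties.*

*(i) Each iteration satisfies (1.2) with $\Delta^k=0$ and $E_k\le\tau$.*

*(ii) The last iterate satisfies $F(x^N)-F^*\le\dfrac{7\lambda R^2}{6N}+2\lambda\tau$.*

*(iii) The number of products is at most an absolute constant times*
$$
\Lambda^2\left[N+\frac{M}{\lambda\sqrt\tau}\,\min\Big\{N,\ N^{1/4}\Big(N+\frac{R^2}{\tau}\Big)^{1/4}\Big\}\right].
$$

*Proof.* *Statement (i).* By (3.1), Lemma 2.2 applies with $y=\nu v^k+u^k-r^k$, and $\|y\|\le3\kappa$. As $6M\kappa=3\delta/4$, we get $B^\top v^k\in\partial_\delta P(x^k)$ for $k\ge1$. Together with Step 3, this proves (i).

*Statement (ii).* Define
$$
\mathcal L(x,v):=f(x)+\langle v,Bx\rangle-H(v),\qquad\mathcal L_k:=\mathcal L(x^k,v^k).
$$
We have $\mathcal L(x,v)\le F(x)$. Lemma 2.2 and $\nu M^2/2=\delta/16$ give
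$$
\mathcal L_k\ge F(x^k)-\delta\qquad(k\ge1). \tag{3.3}
$$
The point $x^{k+1}$ is obtained by a gradient step with stepsize $1/\lambda$ on the convex $L$-smooth function $\mathcal L(\cdot,v^{k+1})$. Hence, for all $x$,
$$
\mathcal L_{k+1}-\mathcal L(x,v^{k+1})\le\frac\lambda2\|x-x^k\|^2-\frac\lambda2\|x-x^{k+1}\|^2. \tag{3.4}
$$
Put $\pi_k:=\|v^{k+1}-v^k\|$. For $k\ge1$, relation (3.1) yields
$$
\mathcal L(x^k,v^{k+1})-\mathcal L_k\le\langle v^{k+1}-v^k,u^k-r^k\rangle\le2\kappa\pi_k.
$$
Taking $x=x^k$ in (3.4), we obtain
$$
\mathcal L_{k+1}-\mathcal L_k\le-\frac\lambda2\|d^{k+1}\|^2+2\kappa\pi_k. \tag{3.5}
$$

Now consider the potential
$$
W_k:=\frac\lambda2\|x^k-x^*\|^2+k(\mathcal L_k-F^*)+\frac{\lambda k^2}{6}\|d^k\|^2.
$$
Add (3.4) at $x=x^*$, $k$ times (3.5), and $k^2/3$ times (3.2). Since $(2k+1)/3\le k$, for $1\le k<N$ we get
$$
W_{k+1}-W_k\le2k\kappa\pi_k-\frac{\nu k^2}{3}\pi_k^2+\frac\delta9
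\le-\frac{\nu k^2}{6}\pi_k^2+\frac{6\kappa^2}{\nu}+\frac\delta9
\le-\frac{\nu k^2}{6}\pi_k^2+\delta.
$$
Relations (3.3) and (3.4) at the first step give $\|x^1-x^*\|^2\le R^2+2\tau$. Hence $\|d^1\|^2\le4R^2+4\tau$ and $W_1\le\frac76\lambda R^2+\delta$. Summing and using (3.3), we find
$$
N\big(F(x^N)-F^*\big)+\frac\nu6\sum_{k=1}^{N-1}k^2\pi_k^2\le\frac76\lambda R^2+2N\delta. \tag{3.6}
$$
This proves (ii).

*Statement (iii).* By (3.6), $\sum_{k=1}^{N-1}k^2\pi_k^2\le96M^2(N+R^2/\tau)$. Hölder's inequality gives
$$
\sum_{k=1}^{N-1}\sqrt{\pi_k}\le\Big(\sum_{k=1}^{N-1}k^2\pi_k^2\Big)^{1/4}\Big(\sum_{k=1}^{N-1}k^{-2/3}\Big)^{3/4}
=\mathcal O\Big(\sqrt M\,N^{1/4}(N+R^2/\tau)^{1/4}\Big).
$$
Also $\pi_k\le2M$ for every $k\ge0$. Lemma 3.1 and $\omega\le\kappa/4$ imply $\Gamma_k\le\Gamma_{\min}+4\pi_k/\kappa$. Therefore
$$
\sum_{k=0}^{N-1}\sqrt{\Gamma_k/\lambda}\le\frac{\sqrt8\,M}{\lambda\sqrt\tau}\Big(\frac12+2\sum_{k=0}^{N-1}\sqrt{\pi_k/M}\Big).
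$$
The cost estimate in Lemma 3.1 now gives (iii). $\square$

### 3.2 Upper bounds under the two criteria

**Corollary 3.1 (Upper bounds under (AbSC)).** *Suppose that Assumption A holds.*

*(i) For $p\ge1$, we have $\mathcal C_{\rm Ab}(N)=\mathcal O(N^{\alpha(p)}\log^2N)$ as $N\to\infty$ with the other parameters fixed.*

*(ii) Let $0<\varepsilon\le\lambda R^2$, $N=\lceil4\lambda R^2/\varepsilon\rceil$ and $\tau_k\equiv\tau=R^2/N$. Then $x^N$ is an $\varepsilon$-solution, and Algorithm 1 computes it with $\mathcal O(\Lambda^2(MR+\lambda R^2)/\varepsilon)$ products.*

*Proof.* Apply Theorem 3.1 with $\tau=\Upsilon N^{-p}$ for (i), and with the stated parameters for (ii). $\square$

From now on, $K:=\lambda R^2/\varepsilon$. The phrase "sufficiently small $\varepsilon$" allows a threshold that depends on $L,M,R,\lambda$ and $\sigma$.

**Theorem 3.2 (Upper bound under (ReSC)).** *Suppose that Assumption A holds and $0<\sigma<1-L/\lambda$. There is an absolute constant $C$ such that, for all sufficiently small $\varepsilon$,*
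$$
\mathcal C_{\rm Re}(\varepsilon)\le C\,\sigma^{-3/4}\,\frac{M}{\lambda R}\,K^{7/4}\log^2K.
$$

*Proof.* Assume $\varepsilon\le\lambda R^2$, and put
$$
s_0:=\frac{\varepsilon}{4\lambda R+2M},\qquad s_1:=\frac{\varepsilon}{4\lambda R}.
$$
Compute a candidate $x^1$ by Algorithm 1 with horizon $1$ and tolerance $\sigma s_0^2/2$. Then restart the algorithm from $x^1$ with horizon $\lceil3K\rceil$ and tolerance $\sigma s_1^2/2$.

Let $s=s_0$ at iteration $0$ and $s=s_1$ afterwards. Return the candidate $x^{k+1}$ if $\|x^{k+1}-x^k\|\ge s$, and stop the run otherwise. Every returned point satisfies (ReSC). By (2.1), every returned point is therefore within distance $R$ of $x^*$. If the run is not stopped, Theorem 3.1(ii) shows that its last iterate is an $\varepsilon$-solution.

Suppose that the run stops at iteration $k$. We show that $x^k$ is already an $\varepsilon$-solution. Applying (2.1) to the rejected candidate gives
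$$
F(x^{k+1})-F^*\le\lambda Rs+\lambda s^2/2.
$$

- If $k=0$, Step 3 implies $\|\nabla f(x^0)\|\le M+\lambda s_0$. Thus $F(x^0)-F(x^1)\le(2M+\lambda s_0)s_0$, and $F(x^0)-F^*\le(4\lambda R+2M)s_0=\varepsilon$.
- If $k\ge1$, the previous step shows that $\lambda(G(x^{k-1})-G(x^k))$ is a $(\lambda s_1^2/2)$-subgradient of $F$ at $x^k$. Its norm is at most $2\lambda R$. Thus $F(x^k)-F^*\le3\lambda Rs_1+\lambda s_1^2\le\varepsilon$.

For fixed $M,R,\lambda,\sigma$, the first iteration costs $\mathcal O(K\log^2K)$ products, which is of lower order. For the remaining iterations, substitute $N=\lceil3K\rceil$ and $\tau=\sigma R^2/(32K^2)$ in Theorem 3.1(iii). $\square$

## 4 Lower bounds for arbitrary subsolvers

The hard instance has one coordinate that acts as a clock. The regularizer does not involve it, so the subsolver cannot hurry it. As the clock advances, $\nabla f$ pushes on the heads of $J$ blocks in turn. Each push is only a fraction of order $J^{-1/2}$ of the gradient, but it lasts for many iterations. We show that its accumulated effect forces the subsolver to explore the block before the next head is revealed. The blocks therefore cannot be processed in parallel.

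### 4.1 The hard instance

Fix positive integers $J,m$ and a length $s>0$, and put
$$
\eta:=\lambda s,\qquad b:=\frac{\eta}{\sqrt J},\qquad w:=8ms,\qquad t_j:=(J+j)w,\qquad T:=\Big\lfloor\frac{M}{8b}\Big\rfloor.
$$
Given $\sigma\in[0,1)$ and $\tau\ge0$, we require
$$
m\ge\max\Big\{\frac{3\lambda}{L},\frac{24}{1-\sigma}\Big\},\qquad24Jms\le R,\qquad2\tau+\frac{5\sigma s^2}{1-\sigma}\le\frac{ms^2}{6J},\qquad T\ge1. \tag{4.1}
$$

The reduced primal space consists of the clock $t\in\mathbb R$ and $J$ blocks $z^{(1)},\dots,z^{(J)}\in\mathbb R^{2T+1}$, with heads $\xi_1,\dots,\xi_J$. The matrix $\bar B$ ignores $t$ and acts as $\frac12A_{2T}$ on each block. For $0\le j\le J$, define
$$
\ell_j(t):=\eta(3Jw-t)+\frac\eta J\sum_{l=j}^{J-1}(t_l-t).
$$
This affine function has slope $-\eta(2-j/J)$. With the convention $\xi_0:=0$, let
$$
\psi(t,\xi):=\max\Big\{0,\ \max_{0\le j\le J}\big(\ell_j(t)-b\xi_j\big)\Big\},\qquad
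\bar f(t,\xi):=\min_y\Big\{\psi(y)+\frac L2\|y-(t,\xi)\|^2\Big\}.
$$
We call $\ell_j(t)-b\xi_j$ *piece $j$* of $\psi$, and the constant $0$ its *zero piece*. Define $f$ and $B$ by (2.2) with $f_0=0$, and take $h=M\|\cdot\|$ and $x^0=0$.

As a Moreau envelope, $\bar f$ is convex with an $L$-Lipschitz gradient. Moreover $F\ge0$, and $F$ vanishes at the point with clock $3Jw=24Jms\le R$ and zero blocks. Thus Assumption A holds and $F^*=0$.

Write $t(x)$ and $\xi_j(x)$ for the coordinates of $x$. Since $\psi\ge\ell_0$ and $2\eta/L\le w/4$,
$$
F(x)\ge\ell_0(t(x))-\frac{2\eta^2}{L}\ge\ell_0(t(x))-\frac{\eta w}{4}. \tag{4.2}
$$
The gradient of $\bar f$ is a subgradient of $\psi$ at $(\hat t,\hat\xi):=(t,\xi)-L^{-1}\nabla\bar f(t,\xi)$. Hence
$$
-\nabla\bar f(t,\xi)=\Big(\eta\sum_{j=0}^Jp_j(2-j/J),\ bp_1,\dots,bp_J\Big). \tag{4.3}
$$
Here the weights $p_j\ge0$ are supported on the pieces active at $(\hat t,\hat\xi)$. Their sum is at most $1$, and equals $1$ if the zero piece is inactive. In particular,
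$$
\|\nabla f\|^2\le5\eta^2,\qquad t\le\hat t\le t+w/4,\qquad\xi_j\le\hat\xi_j\le\xi_j+b/L. \tag{4.4}
$$

**Proposition 4.1.** *Let (4.1) hold, and consider a subsolver whose steps satisfy (1.2) with $\Delta^k=0$ and*
$$
E_k\le\frac\sigma2\|\tilde x^{k+1}-x^k\|^2+\tau\qquad\text{for }k\ge3Jm. \tag{4.5}
$$
*Put*
$$
Q:=J(2T+2)\ge\frac{MJ^{3/2}}{4\lambda s}.
$$
*Then $U$ and $V$ can be chosen so that every iterate $x^k$ returned after fewer than $Q$ products satisfies*
$$
k<16Jm,\qquad t(x^k)\le2Jw-\frac w2,\qquad\|x^k-x^{k-1}\|\le\frac w8. \tag{4.6}
$$

*Proof.* Choose $U,V$ by Lemma 2.5 with this $Q$ and $N=16Jm$, and consider the part of the run covered by that lemma. Let $\Pi$ be the orthogonal projector onto $(\ker B)^\perp$. Lemma 2.4 and (4.3) give
$$
P(x)\ge\frac{M}{4T}\|\Pi x\|\ge2b\|\Pi x\|,\qquad\|\Pi\nabla f(x)\|\le b. \tag{4.7}
$$

*Step 1: motion along $\ker B$.* By (1.2),
$$
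g^k:=\lambda(x^k-x^{k+1})-\nabla f(x^k)\in\partial_{\delta_k}P(\tilde x^{k+1}).
$$
Since $P$ is invariant under translations in $\ker B$, we have $g^k\perp\ker B$. The component of the step in $\ker B$ is therefore determined by $\nabla f(x^k)$.

Let $p^k$ be the weights in (4.3) at $x^k$. Let $\zeta_j^k$ be half the inner product of the $j$th block of $x^k$ with $a_{2T}$, so that the projection of this block onto $\ker A_{2T}$ is $\zeta_j^ka_{2T}$. Then
$$
0\le t(x^{k+1})-t(x^k)\le2s,\qquad\zeta_j^{k+1}=\zeta_j^k+\frac{b}{2\lambda}p_j^k. \tag{4.8}
$$
The clock advances by at least $s$ whenever the zero piece is inactive.

*Step 2: distance from $\ker B$.* Put $y^k:=\Pi x^k$ and $\tilde y^k:=\Pi\tilde x^k$. We claim that
$$
\|y^k\|\le\rho:=\frac{mb}{3\lambda}\qquad\text{for all }k. \tag{4.9}
$$
By Lemma 2.5 and (2.3), $y^k=0$ up to and including the first iterate whose gradient opens a head. At that iterate some piece $j\ge1$ is active and $\hat\xi_j\ge0$. Thus $\ell_j(\hat t)\ge\ell_0(\hat t)$, which forces $\hat t\ge t_0$. By (4.4) and (4.8), the index of that iterate is at least $(Jw-w/4)/(2s)\ge3Jm$. From then on (4.5) is available.

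Set $q:=(I-\Pi)(\tilde x^{k+1}-x^{k+1})$ and $q':=(I-\Pi)(x^{k+1}-x^k)$. Step 1 and (4.4) give $\|q'\|^2\le5s^2$, and Young's inequality gives
$$
\sigma\|q+q'\|^2\le\|q\|^2+\frac{\sigma}{1-\sigma}\|q'\|^2.
$$
Splitting the norms in (4.5) and using (4.1), we obtain
$$
\frac{2\delta_k}{\lambda}+\|\tilde y^{k+1}-y^{k+1}\|^2\le\sigma\|\tilde y^{k+1}-y^k\|^2+\theta,\qquad\theta:=\frac{ms^2}{6J}. \tag{4.10}
$$
Next, $P(0)=0$ implies $\langle g^k,\tilde y^{k+1}\rangle\ge P(\tilde x^{k+1})-\delta_k$. By (4.7),
$$
\lambda\langle y^k-y^{k+1},\tilde y^{k+1}\rangle\ge b\|\tilde y^{k+1}\|-\delta_k.
$$
Expanding the inner product into squared norms and applying (4.10) yields
$$
\|y^{k+1}\|^2\le\|y^k\|^2-(1-\sigma)\|\tilde y^{k+1}-y^k\|^2-\frac{2b}{\lambda}\|\tilde y^{k+1}\|+\theta.
$$
Note that $\theta=b\rho/(2\lambda)$, and that $\theta\le(1-\sigma)\rho^2/16$ by (4.1).

If $\|y^k\|\ge\rho/2$, then one of $\|\tilde y^{k+1}-y^k\|$ and $\|\tilde y^{k+1}\|$ is at least $\rho/4$, so $\|y^{k+1}\|\le\|y^k\|$. Otherwise $\|y^{k+1}\|^2\le\rho^2/4+\theta\le\rho^2$. This proves (4.9) by induction.

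*Step 3: the active pieces.* Call a block *unexplored* while none of its last $T$ primal coordinates is open. By (4.8) and (4.9), every head satisfies
$$
\xi_j(x^k)\ge\zeta_j^k-\rho\ge-\rho.
$$
Suppose that block $i$ is unexplored when $x^k$ is returned. Then the last $T$ coordinates of $y^k$ in that block equal $-\zeta_i^k/\sqrt{2T}$. Hence
$$
\zeta_i^k\le\sqrt2\,\rho,\qquad\xi_i(x^k)\le3\rho. \tag{4.11}
$$
Since $b/L\le\rho$, it follows from (4.4) that, for every $j\in\{0,\dots,J\}$,
$$
b(\hat\xi_i-\hat\xi_j)\le5b\rho=\frac{5m\lambda s^2}{3J}<\frac{\eta w}{4J}.
$$
If $\hat t\le t_i-w/4$, then $\ell_i(\hat t)$ exceeds both $0$ and every $\ell_j(\hat t)$ with $j>i$ by at least $\eta w/(4J)$. If $\hat t\ge t_{i-1}+w/4$, it exceeds every $\ell_j(\hat t)$ with $j<i$ by the same margin. We conclude the following.

- (a) If $t(x^k)\le t_i-w/2$, then the zero piece and all pieces $j>i$ are inactive.
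- (b) If also $t(x^k)\ge t_i-3w/4$, then $p_i^k=1$.

*Step 4: the blocks are explored in turn.* Keep the assumption that block $i$ is unexplored when $x^k$ is returned. It was then unexplored at all earlier iterates as well. We claim that $t(x^k)\le t_i-w/2$.

Otherwise the clock has crossed the interval $[t_i-3w/4,\,t_i-w/2]$, which has length $2ms$. By (4.8), at least $m$ earlier iterates had their clock in this interval. By (b), $\zeta_i^k\ge mb/(2\lambda)=3\rho/2$. This contradicts (4.11).

So (a) applies at $x^k$, and no head $j>i$ can open while block $i$ is unexplored. By (2.3), exploring a block takes at least $2T+2$ products after its head opens. With fewer than $Q$ products, block $J$ is therefore unexplored.

The claim with $i=J$ gives $t(x^k)\le2Jw-w/2$. By (a), the clock has advanced by at least $s$ at each step, so $k<2Jw/s=16Jm$. In particular, the iteration limit in Lemma 2.5 is not reached. Finally,
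$$
\|x^k-x^{k-1}\|\le\sqrt5\,s+2\rho\le ms=w/8.\qquad\square
$$

### 4.2 Lower bounds under the two criteria

**Theorem 4.1 (Lower bound under (ReSC)).** *For the class in Assumption A and any $0<\sigma<1$, all sufficiently small $\varepsilon$ satisfy*
$$
\mathcal C_{\rm Re}(\varepsilon)\ge c\,\Big(\frac{1-\sigma}{\sigma}\Big)^{3/4}\frac{M}{\lambda R}\,K^{7/4},
$$
*where $c>0$ is an absolute constant. The bound remains valid if any convex combination of the points $x^k$ and $\tilde x^k$ is accepted as the output.*

*Proof.* Put $\chi:=30\sigma/(1-\sigma)$ and choose
$$
J=\Big\lfloor\sqrt{\frac{K}{300\chi}}\Big\rfloor,\qquad m=\lceil\chi J\rceil,\qquad s=\frac{R}{24Jm},\qquad\tau=0.
$$
As $\varepsilon\to0$, we have $J,m,T\to\infty$ and $Jm/K\to1/300$. For small $\varepsilon$, condition (4.1) therefore holds, together with $J\ge2/(1-\sigma)$ and $288Jm<K$.

Apply Proposition 4.1 and consider the pairs returned after fewer than $Q$ products. Criterion (ReSC) gives $\|\tilde x^k-x^k\|\le\sqrt\sigma\,\|\tilde x^k-x^{k-1}\|$. By the triangle inequality and (4.6),
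$$
\|\tilde x^k-x^k\|\le\frac{\sqrt\sigma}{1-\sqrt\sigma}\cdot\frac w8\le\frac{w}{4(1-\sigma)}\le\frac{Jw}{8}.
$$
Every convex combination $x$ of these points and $x^0$ thus has $t(x)\le2Jw-w/2+Jw/8$.

The function $\ell_0$ has slope $-2\eta$ and satisfies $\ell_0(2Jw-w/2)=\eta w(J+1)/2$. Hence (4.2) gives
$$
F(x)-F^*\ge\frac{\eta w(J+1)}{2}-\frac{\eta Jw}{4}-\frac{\eta w}{4}\ge\frac{\eta Jw}{4}=\frac{\lambda R^2}{288Jm}>\varepsilon.
$$
So the number of products needed is at least
$$
Q\ge\frac{6M}{\lambda R}\,J^{3/2}\,(Jm).
$$
Substituting the values of $J$ and $m$ completes the proof. $\square$

**Theorem 4.2 (Lower bound under (AbSC)).** *For the class in Assumption A, with $\Delta^k=0$ and $p>1$, we have $\mathcal C_{\rm Ab}(N)=\Omega(N^{\alpha(p)})$ as $N\to\infty$ with the other parameters fixed.*

*Proof.* Let $m_0:=\max\{24,\,3\lambda/L,\,84\sqrt\Upsilon/R\}$ and $\sigma=0$. Choose
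$$
m=\big\lceil m_0N^{\max\{3-p,0\}/2}\big\rceil,\qquad J=\Big\lfloor\frac{N}{16m}\Big\rfloor,\qquad\tau=\Upsilon(3Jm)^{-p},\qquad s=\sqrt{\frac{12J\tau}{m}}.
$$
Since $p>1$, we have $m=o(N)$ and $Jm/N\to1/16$. Also $T\to\infty$ and
$$
(24Jms)^2=6912\cdot3^{-p}\,\Upsilon\,\frac{(Jm)^{3-p}}{m^2}\le\frac{6912\,\Upsilon}{m_0^2}\le R^2.
$$
Thus (4.1) holds for large $N$, and (AbSC) implies (4.5). As $N\ge16Jm$, Proposition 4.1 shows that completing $N$ iterations takes at least
$$
\frac{MJ^{3/2}}{4\lambda s}=\frac{M}{4\lambda}\cdot\frac{Jm}{\sqrt{12\,m\tau}}=\Omega\big(N^{1+p/2}m^{-1/2}\big)=\Omega\big(N^{\alpha(p)}\big)
$$
products. $\square$

**Remark 4.1 (Comments on the exponent 7/4).** We have $\alpha(2)=7/4$, so (ReSC) has the same exponent as an absolute tolerance of order $k^{-2}$. A slow run takes steps of length about $R/K$, and (ReSC) then demands errors of order $R^2/K^2$. By (2.1), errors of order $R^2/K$ already suffice for accuracy of order $\varepsilon$ at the averaged iterate. Adding a constant of order $\varepsilon/\lambda$ to the right-hand side of (ReSC) therefore keeps this accuracy and admits the cheaper run of Corollary 3.1(ii).

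## 5 An exponential separation for the entropy kernel

The proof of Theorem 3.2 uses the fact that a short Euclidean step certifies a small objective gap. This fails for the entropy kernel. Consider
$$
\min\big\{\langle c,x\rangle+\|Bx\|:\ x\ge0,\ \mathbf 1^\top x=1\big\},\qquad\|c\|_\infty\le1,\quad\max_i\|Be_i\|\le1, \tag{5.1}
$$
where $\mathbf 1\in\mathbb R^n$ is the vector of ones and $n\ge2$. We take $f(x)=\langle c,x\rangle$, and let $P$ be $\|B\,\cdot\|$ plus the indicator function of the hyperplane $\mathbf 1^\top x=1$. The kernel is $\phi(x)=\sum_ix_i(\log x_i-1)$, with $\lambda=1$ and $x^0=\mathbf 1/n$.

Since $f$ is linear, $L=0$ and every $\sigma\in(0,1)$ is admissible in [20]. Also $\mathcal D_\phi(x,x^0)\le\log n$ on the simplex.

**Theorem 5.1.** *The following statements hold for the class (5.1) with these settings.*

*(i) Let $0<\varepsilon\le1$. Under (AbSC) with $\tau_k\equiv\varepsilon/2$, some subsolver makes the averaged iterate an $\varepsilon$-solution with $\mathcal O(\varepsilon^{-3/2}\log(2/\varepsilon)\log n)$ products.*

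*(ii) Fix $0<\sigma<1$. There is $c_\sigma>0$ such that, for all large $n$ and every subsolver for (ReSC), some instance has $F(x^0)-F^*\ge1-1/n$ and requires at least $c_\sigma n^{1/3}$ products to complete the first iteration.*

*Proof.* *Statement (i).* At iteration $k$, let $x(v)$ be the point of the simplex with entries proportional to $x_i^k\exp(-(c+B^\top v)_i)$, and put
$$
q(v):=\log\sum_ix_i^k\exp\big(-(c+B^\top v)_i\big).
$$
Then $\nabla q(v)=-Bx(v)$ and $0\preceq\nabla^2q(v)\preceq B\operatorname{Diag}(x(v))B^\top\preceq I$.

Apply Lemma 2.3 from $v=0$, with $h=\|\cdot\|$, $H=h^*+\frac{\varepsilon}{16}\|\cdot\|^2$ and $\omega=\varepsilon/8$. After $\mathcal O(\varepsilon^{-1/2}\log(2/\varepsilon))$ products we have $Bx(v)-y\in\partial h^*(v)$ with $\|y\|\le\varepsilon/4$.

Set $x^{k+1}=\tilde x^{k+1}=x(v)$. The vector $c+B^\top v+\log x^{k+1}-\log x^k$ is a multiple of $\mathbf 1$, and hence is normal to the hyperplane. By Lemma 2.2, relation (1.2) holds with $E_k\le\varepsilon/2$. Summing (2.1) shows that the average of $N$ iterates has gap at most $N^{-1}\log n+\varepsilon/2$. Take $N=\lceil2\varepsilon^{-1}\log n\rceil$.

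*Statement (ii).* Put
$$
C_\sigma:=\exp\Big(\frac1{1-\sigma}\Big),\qquad T:=\Big\lfloor\Big(\frac{n}{256\,C_\sigma}\Big)^{1/3}\Big\rfloor,\qquad b:=\frac{1}{4T^{3/2}}.
$$
Use (2.2) with a single block and
$$
f_0(x)=-x_1,\qquad\bar f(z)=-b\sqrt n\,z_0,\qquad\bar B=\tfrac14\sqrt{n/T}\,A_T.
$$
For large $n$, Lemma 2.5 applies with $Q=2T$ and $N=1$. Its part (ii) gives $\|c\|_\infty\le1$ and
$$
\|Be_i\|\le\tfrac12\sqrt{n/T}\,\sqrt{2(T+1)/n}\le1.
$$
It also gives $F(x^0)=-1/n$ and $F(e_1)=-1$. So the instance belongs to (5.1) and has the stated initial gap.

Suppose that the subsolver returns a pair after fewer than $2T$ products. By (2.1) and (ReSC), every $x$ in the simplex satisfies
$$
F(\tilde x^1)+(1-\sigma)\mathcal D_\phi(\tilde x^1,x^0)\le F(x)+\mathcal D_\phi(x,x^0). \tag{5.2}
$$
By (2.3), the coordinates $z=U^\top\tilde x^1$ have $z_T=0$. Lemma 2.4 then gives $\|B\tilde x^1\|\ge b\sqrt n\,|z_0|$, so $F(\tilde x^1)\ge-\tilde x^1_1$. Minimizing $-x_1+(1-\sigma)\mathcal D_\phi(x,x^0)$ over the simplex, we see that the left side of (5.2) is at least
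$$
-(1-\sigma)\log\Big(1+\frac{C_\sigma-1}{n}\Big)\ge-\frac{C_\sigma}{n}.
$$

On the right side, take $x=x^0+\frac{b}{4\sqrt n}Ua_T$. The perturbation is orthogonal to $\mathbf 1$, and its entries have absolute value at most $\sqrt2\,b(1+\sqrt T)/(4n)<1/n$. Thus $x$ is in the simplex. Moreover $Bx=0$ and $F(x)\le-b^2/4$. The inequality $\log u\le u-1$ gives
$$
\mathcal D_\phi(x,x^0)\le n\|x-x^0\|^2=b^2/8.
$$
The right side of (5.2) is therefore at most $-b^2/8\le-2C_\sigma/n$, a contradiction. Hence at least $2T$ products are needed. $\square$

**Remark 5.1 (Comments on the inertial variant).** When its two sequences start at $x^0$, the inertial method v-iBPGM of [20] has the same first subproblem and the same first relative test as the iBPGM. Theorem 5.1(ii) therefore applies to it as well.

## 6 Concluding remarks

The two stopping criteria of the iBPGM give the same outer rate, but they can force very different amounts of inner work. For the quadratic kernel, a suitable absolute tolerance permits nearly $1/\varepsilon$ products, while the relative criterion has exponent $7/4$ under the best deterministic subsolver. For the entropy kernel, the relative criterion can replace a logarithmic dependence on the dimension by a polynomial one.

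These are worst-case results in large dimension and exact arithmetic, so they do not conflict with the experiments in [20]. A factor of $\log^2$ separates the upper and lower bounds for the quadratic kernel. We have not treated randomized subsolvers, nonzero residuals $\Delta^k$ in (AbSC), or the inertial variant beyond Remark 5.1.

## Appendix A. Proofs of supporting lemmas

### A.1 Proof of Lemma 2.2

We have $v\in\partial h(Bx-y)$. Hence $\|v\|\le M$ and $h^*(v)=\langle v,Bx-y\rangle-h(Bx-y)$. It follows that
$$
h(Bx)+h^*(v)-\langle v,Bx\rangle=h(Bx)-h(Bx-y)-\langle v,y\rangle\le2M\|y\|.
$$
The last claim follows by combining this with $h(Bx')\ge\langle v,Bx'\rangle-h^*(v)$ for all $x'$. $\square$

### A.2 Proof of Lemma 2.3

Let $v^*$ be the minimizer. After $l$ steps from $u^0$, FISTA has objective gap at most $2\beta\|u^0-v^*\|^2/(l+1)^2$ [2, Theorem 4.4]. By strong convexity, $\lceil4\sqrt{\beta/\mu}\rceil$ steps halve the distance to $v^*$. After $\mathcal O(\log(2+\beta D/\omega))$ restarts we obtain $u$ with $\|u-v^*\|\le\omega/(2\beta)$.

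Let $v$ be the proximal gradient step from $u$ with stepsize $1/\beta$. Then $\|v-v^*\|\le\|u-v^*\|$, and
$$
r:=\beta(u-v)+\nabla q(v)-\nabla q(u)\in\partial(q+H)(v).
$$
Since $I-\beta^{-1}\nabla q$ is nonexpansive, $\|r\|\le\beta\|u-v\|\le\omega$. $\square$

### A.3 Proof of Lemma 2.4

The norm bound follows from $(a-a')^2\le2a^2+2a'^2$. The statements about $a_T$ are immediate. Telescoping and the Cauchy–Schwarz inequality give
$$
\big|z_l-z_0/\sqrt T\big|\le\sqrt l\,\|A_Tz\|\qquad(1\le l\le T).
$$
Summing the squares yields $\|z-z_0a_T\|\le T\|A_Tz\|$. Taking $l=T$ gives the last claim. $\square$

### A.4 Proof of Lemma 2.5

Simulate the run, and choose each column of $U$ or $V$ only when its coordinate opens. To answer a request, compute the open coordinates of the given vector, set its other coordinates to zero, and evaluate the reduced answer.

For each coordinate opened by this answer, choose a unit column. It must be orthogonal to the earlier columns of the same matrix and to all vectors submitted or returned so far in that space, including the current one. Columns of $U$ must also be orthogonal to $x^0$ and $e_1$. When the simulation ends, choose all remaining columns by the same rule.

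Each choice is subject to at most $n/2$ homogeneous linear equations. The intersection of their solution space with $[-1,1]^n$ has a vertex, and at least $n/2$ entries of that vertex equal $\pm1$. Normalizing it gives a column whose entries have absolute value at most $\sqrt{2/n}$. This proves (ii).

Every coordinate that was set to zero in the simulation is zero for the final $U$ and $V$. The simulated answers are therefore the true answers for the instance (2.2). Since the subsolver is deterministic, its run on this instance coincides with the simulation. This proves (i). $\square$
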